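# FINITELY SUPPORTED SOLUTIONS OF VECTOR VARIATIONAL-LIKE INEQUALITIES FOR MAPS WITH BOUNDED BETTI NUMBERS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Nous remplaçons l'acyclicité des valeurs par des bornes sur leurs nombres de Betti dans un théorème d'existence pour les inéquations vectorielles de type variationnel. Le nombre d'opérateurs utilisés par la solution ne dépend pas de la dimension.

ABSTRACT. We consider vector variational-like inequalities on a compact convex subset of a Hausdorff topological vector space, for an upper semicontinuous compact-valued map $T$, under the usual continuity and convexity conditions on the other data. Suppose that the mod $p$ Betti numbers of the values of $T$ are uniformly bounded and vanish above a fixed degree. We find a point $x_0$ and one convex combination of $r$ operators coming from $T(x_0)$ that satisfies the inequality at every test point. The number $r$ is explicit and depends only on $p$ and the Betti bounds. For connected values the weights can be taken equal. If the values have no rational cohomology in odd degrees, any bound on their total rational Betti number serves as $r$, and this is optimal.

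## 1. Introduction

The theory of vector variational inequalities began with Giannessi [10]. Ansari [1] proposed a version for nonmonotone multivalued maps in the following setting. Let $X$ and $Y\neq\{0\}$ be real Hausdorff topological vector spaces, and give the space $L(X,Y)$ of continuous linear operators a Hausdorff topology. The data are a nonempty convex set $K\subset X$, convex cones $C(y)\subset Y$ for $y\in K$, and maps $T:K\to2^{L(X,Y)}$, $A:L(X,Y)\to L(X,Y)$ and $\eta:K\times K\to X$. Put

$$h(w,x,y)=\langle Aw,\eta(x,y)\rangle .$$

The *extended generalized vector variational-like inequality problem* (EGVVLIP) asks for $x_0\in K$ such that every $x\in K$ admits some $w\in T(x_0)$ with $h(w,x,x_0)\notin-\operatorname{int}C(x_0)$.

The argument for the main theorem of [1], Theorem 2.1 there, solves this problem for compact $K$. The statement of that theorem claims more, namely that one $w$ serves for all $x$. This is false. Take $K=[-1,1]$, $C(y)=\mathbb R_+$, $h(w,x,y)=w(x-y)$, $T(0)=\{-1,1\}$ and $T(y)=\{\operatorname{sign}y\}$ for $y\ne0$. In infinite dimension it can even happen that no finite set of operators serves for all $x$ (Example 3.3).

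Solutions with a single operator have been studied under additional hypotheses, for instance by Konnov and Yao [13] and by Ceng, Guu and Yao [4]. Without monotonicity, the most general standard hypothesis on the values is acyclicity. It goes back to Eilenberg and Montgomery [9], and Park's coincidence theorems [15] make it available in any Hausdorff topological vector space, also for composites. O'Neill's fixed point theorem [14] allows continuous maps whose values have either one or a fixed number of acyclic components. Theorems of Carathéodory type, such as those of Bárány and Karasev [2] and Dobbins [6], limit the length of convex combinations, but their bounds depend on the dimension.

We show that acyclicity is the first case of a general principle: *bounds on the cohomology of the values give a bound on the number of operators, whatever the dimension.*

Call $x_0\in K$ an *$r$-solution* if there are $w_1,\dots,w_r\in T(x_0)$, not necessarily distinct, and weights $\lambda_i\ge0$ with sum $1$ such that

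$$\sum_{i=1}^r\lambda_i\langle Aw_i,\eta(x,x_0)\rangle\notin-\operatorname{int}C(x_0)\quad\text{for all }x\in K.\tag{1}$$

Call it *balanced* if one can take all $\lambda_i=1/r$. Since $\operatorname{int}C(x_0)$ is convex, an $r$-solution solves the EGVVLIP with $w$ always chosen among $w_1,\dots,w_r$.

Let $K$ be compact and assume the continuity and convexity conditions 1°–4° of Theorem 2.1 below. Suppose that each value of $T$ has at most $N$ components, and that its $i$-th mod $p$ Betti number is less than $q_i$ for $i\geq 1$. Here the $q_i$ are powers of the prime $p$, and almost all equal $1$. We obtain an $r$-solution with

$$r=Nq_1q_2\cdots ,$$

and it is balanced if $N=1$.

**Special cases.** Under the same conditions:

(i) Acyclic values give a $1$-solution. This is the known result.

(ii) Values with at most $N$ components, all acyclic, give an $N$-solution.

(iii) If $k\ge1$ is fixed and each value has the mod 2 cohomology of a point or of $S^k$, there is a balanced $2$-solution.

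(iv) If the values are connected finite graphs with at most $b$ independent cycles, there is a balanced $q$-solution for every prime power $q>b$.

(v) If each value is homotopy equivalent to a member of a fixed finite list of compact polyhedra, there is an $r$-solution with $r$ depending only on the list.

Theorem 2.2 gives the optimal bound in terms of the total Betti number when the rational cohomology lies in even degrees. Section 3 shows that the product bound is attained in several cases and that the finiteness assumptions cannot be omitted. We do not claim that the product is optimal for every choice of the $q_i$.

The proof uses the approach to symmetric products of Dold [7] and Dold and Puppe [8], cohomological descent [5], and symmetric joins, whose homology was studied by Kallel and Karoui [12]. The key step, Lemma 2.3, was suggested by the fact that Frobenius annihilates the higher homotopy groups of a simplicial commutative $\mathbb F_p$-algebra (see [3, §11]). We need a version that holds uniformly in families, and this is where the Betti bounds enter.

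## 2. Existence theory

Compact spaces are Hausdorff, and $H^*$ is Čech cohomology with coefficients in a field $\mathbb F$. The letter $B$ denotes a simplex of dimension $n\ge1$. Let $\mathbf D$ be the category of nonnegatively graded complexes of sheaves of $\mathbb F$-vector spaces on $B$, with quasi-isomorphisms inverted. It is a full subcategory of the derived category. We write $\mathcal H^i$ for cohomology sheaves and $\tau_{\le a}$ for truncation.

We use three standard facts.

* *Proper base change* [11]. For a continuous map $\rho$ of compact spaces, the stalk of $R^i\rho_*\mathbb F$ at $b$ is $H^i(\rho^{-1}(b))$. It vanishes for $i>0$ if the fibre is profinite.
* *The Dold–Kan correspondence* [8], [16, §8.4]. In an abelian category, cosimplicial objects are equivalent to nonnegative cochain complexes, and homotopic maps correspond to homotopic maps.
* *The Eilenberg–Zilber theorem* [16, §8.5]. The degreewise tensor product of cosimplicial objects corresponds, up to natural quasi-isomorphism, to the tensor product of complexes.

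**Definition 2.1.** Let $E$ be a compact space mapped continuously onto a compact base, with fibres $E_b$. Let $P_rE$ be its $r$-fold fibre product divided by the symmetric group $\Sigma_r$. Its points are the multisets of $r$ points lying in one fibre.

Let $\widehat E$ be obtained from $E\times[0,1]$ by collapsing each $E_b\times\{0\}$ to a point, and identify $E$ with $E\times\{1\}$. The *fibrewise symmetric join* $J_rE\subset P_r\widehat E$ consists of the multisets that meet $E$. These spaces are compact, and $P_rE\subset J_rE$.

**Definition 2.2.** A continuous map $\rho:Z\to B$, with $Z$ compact, is *split* if the canonical morphism $\mathbb F\to R\rho_*\mathbb F$ has a left inverse in $\mathbf D$.

**Lemma 2.1.** *If $\rho:Z\to B$ is split, then every continuous $g:Z\to B$ agrees with $\rho$ at some point.*

*Proof.* Taking cohomology with compact supports over the interior of $B$ shows that

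$$\rho^*:H^n(B,\partial B)\to H^n(Z,\rho^{-1}\partial B)$$

is injective, hence nonzero. Identify $B$ with a round ball. If $g(z)\neq\rho(z)$ for all $z$, move $\rho(z)$ straight away from $g(z)$ until it reaches $\partial B$. This homotopy is stationary on $\rho^{-1}\partial B$ and ends in a map into $\partial B$. Thus $\rho^*=0$, a contradiction. □

For a vector space $V$, let $\Gamma^rV=(V^{\otimes r})^{\Sigma_r}$. There are natural inclusions $\Gamma^{rs}V\subset\Gamma^r(\Gamma^sV)$. The same formula defines $\Gamma^r$ on sheaves, compatibly with stalks, and we apply it degreewise to cosimplicial sheaves.

A quasi-isomorphism is a homotopy equivalence on each stalk, and any functor applied degreewise preserves cosimplicial homotopies. Hence $\Gamma^r$ preserves quasi-isomorphisms and defines a functor $\mathbf D\to\mathbf D$, with $\Gamma^r\mathbb F=\mathbb F$. This functor is in general not additive.

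Let $R_j$ be the cosimplicial vector space of functions on the standard simplicial $j$-sphere that vanish at the base point. Its only cohomology is $\mathbb F$, in degree $j$.

**Lemma 2.2.** *If all stalks of a sheaf $\mathcal H$ have dimension less than $r$, then $\Gamma^r(\mathcal H[-1])=0$ in $\mathbf D$.*

*Proof.* Represent $\mathcal H[-1]$ by $\mathcal H\otimes R_1$. At a point where $\mathcal H$ has dimension $d<r$, the stalk to be examined is

$$\Gamma^r(R_1^{\oplus d})=\bigoplus_{j_1+\dots+j_d=r}\Gamma^{j_1}R_1\otimes\dots\otimes\Gamma^{j_d}R_1 .$$

Each summand has a factor $\Gamma^jR_1$ with $j\ge2$. This factor is the reduced cochain object of $(S^1)^{\wedge j}/\Sigma_j$. That space is the one-point compactification of

$$\{t\in\mathbb R^j:t_1\le\dots\le t_j\}\cong\mathbb R\times[0,\infty)^{j-1},$$

so it is contractible. Hence every summand has zero cohomology. □

Now let $\mathbb F=\mathbb F_p$ and let $q$ be a power of $p$, possibly $1$. There is a unique linear map $v_q:\Gamma^qV\to V$ with

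$$\ell(v_qt)=\ell^{\otimes q}(t)\quad\text{for all linear forms }\ell\text{ on }V.\tag{2}$$

To construct it, choose a basis $(e_i)$ of $V$. The orbit sums of the basic tensors form a basis of $\Gamma^qV$. Send $e_i^{\otimes q}$ to $e_i$, and send the other orbit sums to $0$. Then (2) holds because the other orbits have size divisible by $p$, and $c^q=c$ in $\mathbb F_p$.

By (2), $v_q$ is natural in $V$, and $v_{q'q}$ is the composite

$$\Gamma^{q'q}V\subset\Gamma^{q'}(\Gamma^qV)\xrightarrow{\,v_{q'}\,}\Gamma^qV\xrightarrow{\,v_q\,}V.\tag{3}$$

We thus obtain natural transformations $v_q:\Gamma^q\to\mathrm{id}$ on $\mathbf D$. They satisfy (3) and are the identity on $\mathbb F$.

**Lemma 2.3.** *Let $\mathbb F=\mathbb F_p$, $\mathcal N\in\mathbf D$ and $a\ge0$. Let $q_i$, $i>a$, be powers of $p$, almost all equal to $1$, with product $q$. Suppose that for each $i>a$ the stalks of $\mathcal H^i(\mathcal N)$ have dimension less than $q_i$. Then $v_q:\Gamma^q\mathcal N\to\mathcal N$ factors in $\mathbf D$ through $\tau_{\le a}\mathcal N\to\mathcal N$.*

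*Proof.* First let $m\ge1$, and let $\mathcal H$ be a sheaf whose stalks have dimension less than a power $s$ of $p$. We claim that

$$v_s=0\quad\text{on }\mathcal H[-m].\tag{4}$$

Put $\mathcal M=\mathcal H\otimes R_1$, and represent $\mathcal H[-m]$ by $\mathcal M\otimes R_{m-1}$. Each $l$-simplex $\sigma$ of the $(m-1)$-sphere gives an evaluation map

$$e_\sigma:(\mathcal M\otimes R_{m-1})^l\to\mathcal M^l,$$

which is zero for the base point. Define

$$\kappa:\Gamma^s(\mathcal M\otimes R_{m-1})\to(\Gamma^s\mathcal M)\otimes R_{m-1},\qquad \kappa(t)(\sigma)=\Gamma^s(e_\sigma)t .$$

This map is linear. It is cosimplicial because $e_\sigma\alpha_*=\alpha_*e_{\alpha^*\sigma}$ for every simplicial operator $\alpha$. Naturality of $v_s$ with respect to the $e_\sigma$ gives $v_s=(v_s\otimes1)\kappa$. The target of $\kappa$ is zero in $\mathbf D$ by Lemma 2.2. This proves (4).

Now choose $m\ge a$ with $q_i=1$ for all $i>m$, so that $\mathcal N$ has no cohomology above degree $m$. We use induction on $m$. The case $m=a$ is trivial. For $m>a$, consider the distinguished triangle

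$$\mathcal N'=\tau_{\le m-1}\mathcal N\xrightarrow{\,f\,}\mathcal N\xrightarrow{\,g\,}\mathcal H^m(\mathcal N)[-m]\longrightarrow .$$

By naturality and (4), $g\,v_{q_m}=v_{q_m}\Gamma^{q_m}(g)=0$. Hence $v_{q_m}=fu$ for some $u:\Gamma^{q_m}\mathcal N\to\mathcal N'$.

Put $q'=q/q_m$. By (3), $v_q$ is the map $\Gamma^q\mathcal N\to\Gamma^{q'}\Gamma^{q_m}\mathcal N$ followed by

$$f\,u\,v_{q'}=f\,v_{q'}\,\Gamma^{q'}(u).$$

The $v_{q'}$ on the right is that of $\mathcal N'$. By induction it factors through $\tau_{\le a}\mathcal N'=\tau_{\le a}\mathcal N$. □

The next lemma relates $\Gamma^r$ to the spaces of Definition 2.1. It holds over any field.

**Lemma 2.4.** *Let $Z$ be a compact space mapped continuously onto $B$, and let $Z'\subset Z$ be closed. There are cosimplicial sheaves $\mathcal L\subset\mathcal Q$ on $B$ and a map $\iota:\mathbb F\to\mathcal Q$ such that, for every $r\ge1$:*

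(a) *$\Gamma^r\mathcal Q$ represents the derived direct image on $B$ of the constant sheaf on $P_rZ$;*

(b) *$\Gamma^r\mathcal Q/\Gamma^r\mathcal L$ represents that of the constant sheaf on the subspace of multisets meeting $Z'$.*

*In both cases the canonical morphism from $\mathbb F$ is induced by $\Gamma^r\iota$.*

*Proof.* Choose a continuous surjection $Q\to Z$ with $Q$ profinite, for example the Stone–Čech compactification of the discrete set $Z$. The $(m+1)$-fold fibre products $Q_m$ of $Q$ over $Z$ form a simplicial profinite space. Let $\mathcal Q^m$ be the direct image on $B$ of the constant sheaf on $Q_m$. Let $\mathcal L^m$ consist of the functions vanishing over $Z'$, and let $\iota$ be the inclusion of the constants.

The stalk $\mathcal Q^m_b$ is the space of locally constant functions on the profinite space $(Q_m)_b$. So $\Gamma^r\mathcal Q^m_b$ is the space of symmetric locally constant functions of $r$ variables. Its subspace $\Gamma^r\mathcal L_b^m$ consists of those that vanish whenever some variable lies over $Z'$.

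Let $M$ be either of the two spaces in the statement, with projection $\rho:M\to B$. Let $M_m$ be the inverse image of $M$ in $P_rQ_m$, with projection $a_m:M_m\to M$. The space $M_m$ is profinite, and locally constant functions extend from closed subsets of profinite spaces. Comparing stalks, we see that $\rho_*a_{m*}\mathbb F$ is $\Gamma^r\mathcal Q^m$ in case (a), and $\Gamma^r\mathcal Q^m/\Gamma^r\mathcal L^m$ in case (b).

Both $a_m$ and $\rho a_m$ have profinite fibres, so $a_{m*}\mathbb F$ is $\rho_*$-acyclic. It remains to check that $\mathbb F\to a_{\bullet*}\mathbb F$ is a resolution. Consider a multiset in $M$ with distinct points $z_j$ of multiplicities $n_j$, and let $Q(z_j)$ be the fibre of $Q$ over $z_j$. The fibre of $a_m$ over this multiset is

$$\prod_j\big(Q(z_j)^{m+1}\big)^{n_j}/\Sigma_{n_j}.$$

Inserting a chosen point of each $Q(z_j)$ as a new first coordinate gives a continuous extra degeneracy. The augmented complex of stalks is therefore exact. □

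**Lemma 2.5.** *Let $E$ be a compact space mapped continuously onto $B$.*

(a) *Let $q_1,q_2,\dots$ be powers of a prime $p$, almost all equal to $1$, with product $q$. Suppose that every $E_b$ has at most $N$ components and that $\dim H^i(E_b;\mathbb F_p)<q_i$ for $i\ge1$. Then $J_{Nq}E\to B$ is split over $\mathbb F_p$.*

(b) *If moreover $N=1$, then $P_qE\to B$ is split over $\mathbb F_p$.*

(c) *Suppose instead that every $E_b$ has no rational cohomology in odd degrees and that $\sum_{i\geq0}\dim H^i(E_b;\mathbb Q)\le r$. Then $J_rE\to B$ is split over $\mathbb Q$.*

*Proof.* For (a) and (c), apply Lemma 2.4 to $Z=\widehat E$ and $Z'=E$. The fibres of $\widehat E$ are cones, so $\iota$ is an isomorphism in $\mathbf D$, and so is each $\Gamma^r\iota$. The case $r=1$ of Lemma 2.4 gives

$$\mathcal H^0(\mathcal L)=0,\qquad\mathcal H^{i+1}(\mathcal L)_b=\widetilde H^i(E_b)\quad(i\ge0).\tag{5}$$

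Consider the distinguished triangle

$$\Gamma^r\mathcal L\xrightarrow{\,e\,}\Gamma^r\mathcal Q\longrightarrow\Gamma^r\mathcal Q/\Gamma^r\mathcal L\longrightarrow .$$

If $e=0$, the second arrow has a left inverse, and then $J_rE\to B$ is split. So in (a) and (c) it suffices to prove $e=0$.

(a) Put $r=Nq$, and consider the natural transformation

$$\omega:\Gamma^{r}\longrightarrow\Gamma^N\Gamma^q\xrightarrow{\,\Gamma^N(v_q)\,}\Gamma^N .$$

By (5) and Lemma 2.3, the map $v_q$ of $\mathcal L$ factors through $\tau_{\le1}\mathcal L=\mathcal H^1(\mathcal L)[-1]$. The stalks of $\mathcal H^1(\mathcal L)$ have dimension at most $N-1$, so $\Gamma^N(\tau_{\le1}\mathcal L)=0$ by Lemma 2.2. Thus $\omega_{\mathcal L}=0$, and naturality gives $\omega_{\mathcal Q}\,e=0$. Since $\mathcal Q\cong\mathbb F$, the map $\omega_{\mathcal Q}$ is an isomorphism. Hence $e=0$.

(c) Over $\mathbb Q$, taking $\Sigma_r$-invariants is exact. So the cohomology of $\Gamma^r\mathcal L_b$ is the invariant part of $H^*(\mathcal L_b)^{\otimes r}$, where permutations act with the Koszul signs. By (5), $H^*(\mathcal L_b)$ lies in odd degrees and has dimension less than $r$. The invariant part is therefore its $r$-th exterior power, which is zero. Thus $\Gamma^r\mathcal L=0$ and $e=0$.

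(b) Apply Lemma 2.4 to $Z=E$. The fibres are connected, so $\iota$ identifies $\mathbb F$ with $\tau_{\le0}\mathcal Q$. By Lemma 2.3, $v_q=\iota u$ for some $u:\Gamma^q\mathcal Q\to\mathbb F$. Then

$$\iota\,u\,\Gamma^q(\iota)=v_q\,\Gamma^q(\iota)=\iota .$$

An endomorphism of $\mathbb F$ in $\mathbf D$ is determined by its effect on $\mathcal H^0$, and $\mathcal H^0(\iota)$ is an isomorphism. Hence $u\,\Gamma^q(\iota)$ is the identity, as required. □

We can now prove the main result. A map $f:K\to Y$ is called *$C$-convex*, for a convex cone $C$, if

$$f(tx+(1-t)x')\in tf(x)+(1-t)f(x')-C\qquad(x,x'\in K,\ 0\le t\le1).$$

**Theorem 2.1.** *Let $K\subset X$ be nonempty, compact and convex. Suppose that*

1° *each $C(y)$ is a convex cone, different from $Y$, with nonempty interior, and the map $W(y)=Y\setminus(-\operatorname{int}C(y))$ has closed graph;*

2° *$T$ is upper semicontinuous with nonempty compact values;*

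3° *for each $x\in K$, the map $(y,w)\mapsto h(w,x,y)$ is continuous on the graph of $T$;*

4° *for $y\in K$ and $w\in T(y)$, the map $h(w,\cdot,y)$ is $C(y)$-convex and $h(w,y,y)\in C(y)$;*

5° *there are an integer $N$, a prime $p$ and powers $q_1,q_2,\dots$ of $p$, almost all equal to $1$, such that every $T(y)$ has at most $N$ components and*

$$\dim H^i(T(y);\mathbb F_p)<q_i\qquad(i\ge1).$$

*Then the EGVVLIP has an $r$-solution with $r=N\prod_iq_i$. If $N=1$, it has a balanced $r$-solution.*

Conditions 1°–4° follow from the hypotheses of [1, Theorem 2.1]. Here we read the uniform compactness assumed there as compactness of the graph of $T$, which is how it is used in [1].

*Proof.* The graph $G$ of $T$ is a compact space over $K$. A point $z\in J_rG$ is represented by a point $y=y(z)\in K$ and pairs $(w_i,t_i)\in T(y)\times[0,1]$ with $\max_it_i=1$. Put

$$\Phi(z,x)=\frac{\sum_it_i\,h(w_i,x,y)}{\sum_it_i}.$$

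This does not depend on the representative. By 3° it is continuous in $z$, because $J_rG$ is a quotient of the compact space of representatives.

Suppose that there is no $r$-solution. Then the sets

$$O_x=\{z\in J_rG:\Phi(z,x)\in-\operatorname{int}C(y(z))\},\qquad x\in K,$$

cover $J_rG$, and they are open by 1°. Choose a finite subcover $O_{x_1},\dots,O_{x_{n+1}}$ with $n\ge1$, allowing repetitions. A subordinate partition of unity is a continuous map $\psi$ from $J_rG$ to the standard $n$-simplex $B$.

Define $\sigma:B\to K$ by $\sigma(b)=\sum_jb_jx_j$, and let

$$E=\{(b,w):b\in B,\ w\in T(\sigma(b))\}.$$

This is a compact space over $B$ whose fibres are values of $T$. There is a natural continuous map $\theta:J_rE\to J_rG$ covering $\sigma$. By Lemmas 2.5(a) and 2.1, the map $\psi\theta$ agrees somewhere with the projection $J_rE\to B$. The image $z$ under $\theta$ of such a point satisfies

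$$y:=y(z)=\sum_j\psi_j(z)x_j .$$

Whenever $\psi_j(z)>0$ we have $\Phi(z,x_j)\in-\operatorname{int}C(y)$. By 4°, therefore,

$$\Phi(z,y)\in\sum_j\psi_j(z)\Phi(z,x_j)-C(y)\subset-\operatorname{int}C(y).$$

Condition 4° also gives $\Phi(z,y)\in C(y)$. Hence $0\in\operatorname{int}C(y)$, so $C(y)=Y$, contrary to 1°.

If $N=1$, repeat the argument with $P_r$ in place of $J_r$, using Lemma 2.5(b). All $t_i$ then equal $1$, so the solution is balanced. □

In particular, if the values have at most $N$ components and their mod 2 Betti numbers are at most $b_1,b_2,\dots$, with finite sum, one can take $r\le N\,2^{b_1+b_2+\cdots}$. For rational cohomology in even degrees the bound is linear.

**Theorem 2.2.** *Let $K\subset X$ be nonempty, compact and convex, and let $r\geq1$ be an integer. Suppose that 1°–4° hold and that*

5°′ *for every $y\in K$, $H^i(T(y);\mathbb Q)=0$ for odd $i$, and $\sum_{i\ge0}\dim H^i(T(y);\mathbb Q)\le r$.*

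*Then the EGVVLIP has an $r$-solution.*

*Proof.* Use Lemma 2.5(c) in place of Lemma 2.5(a) in the preceding proof. □

Compactness of $K$ can be replaced by coercivity.

**Theorem 2.3.** *Let $K\subset X$ be nonempty and convex. Suppose that 1°–4° hold and that*

6° *there are a compact set $D\subset K$ and a compact convex set $M\subset K$ such that every $y\in K\setminus D$ admits $x\in M$ with $h(w,x,y)\in-\operatorname{int}C(y)$ for all $w\in T(y)$.*

*Then 5° implies the conclusions of Theorem 2.1, and 5°′ implies that of Theorem 2.2.*

*Proof.* Consider the tuples $(y,w_1,\dots,w_r,\lambda)$ with $y\in D$, $w_i\in T(y)$ and $\lambda$ a vector of weights. In the balanced case, fix $\lambda_i=1/r$. These tuples form a compact space. For $x\in K$, let $Z_x$ be the closed subset on which $\sum_i\lambda_ih(w_i,x,y)\in W(y)$.

Let $F\subset K$ be finite and nonempty. The set $\operatorname{conv}(M\cup F)$ is compact, so the problem restricted to it has a solution of the required kind. By 6° this solution lies in $D$. Hence $\bigcap_{x\in F}Z_x\ne\emptyset$. By compactness all the $Z_x$ have a common point, and it satisfies (1). □

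These proofs use only the stated properties of $h$. They remain valid if $T$ takes its values in any Hausdorff space and $h$ is any function satisfying 3° and 4°. This yields an extension of the Eilenberg–Montgomery theorem for convex sets.

**Corollary 2.1.** *Suppose that $X^*$ separates the points of $X$, and let $K\subset X$ be nonempty, compact and convex. Let $F:K\to2^K$ be upper semicontinuous with nonempty compact values satisfying 5° or 5°′, and let $r$ be the corresponding number. Then some $x_0\in K$ is a convex combination of $r$ points of $F(x_0)$. Under 5° with $N=1$, the weights can be taken equal.*

*Proof.* Given $\ell_1,\dots,\ell_m\in X^*$, apply the relevant theorem to $T=F$, $C(y)=\mathbb R_+$ and

$$h(u,x,y)=\sum_j\ell_j(y-u)\,\ell_j(x-y).$$

We obtain $y\in K$ and $\bar u=\sum_{i=1}^r\lambda_iu_i$ with $u_i\in F(y)$. Testing (1) at $x=\bar u$ gives $\ell_j(y-\bar u)=0$ for all $j$. By compactness, one tuple $(y,u_1,\dots,u_r,\lambda)$ satisfies $\ell(y-\bar u)=0$ for all $\ell\in X^*$. Then $y=\bar u$. □

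## 3. Examples and optimality

In this section $Y=\mathbb R$, $C(y)=\mathbb R_+$, $A$ is the identity and $\eta(x,y)=x-y$. Let $K$ be the unit ball of a Euclidean space $X$, identified with its dual. Let $S\subset X$ be a compact set with $\max_{w\in S}\langle w,y\rangle>0$ for every $y\ne0$. Define $T(y)$ to be the set of maximizers of $\langle\cdot,y\rangle$ on $S$. Then 1°–4° hold.

No $y\neq0$ solves the EGVVLIP, as the test point $x=0$ shows. At the origin we have $T(0)=S$. By separation, a finite subset of $S$ serves for all test points exactly when its convex hull contains $0$. So the least number of operators needed is the least number of points of $S$ whose convex hull contains $0$.

**Example 3.1.** Let $S$ be the $k$-skeleton of a full-dimensional regular simplex inscribed in the unit sphere, with $m\ge k+2$ vertices. The values of $T$ are the $k$-skeleta of its faces, so their reduced cohomology lies in degree $k$. A convex combination equal to $0$ must involve every vertex. Thus at least $m/(k+1)$ operators are needed.

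For $k=0$ this shows that Theorem 2.1 is optimal for every $N$ when all $q_i=1$. For $m=k+2$ it shows that special case (iii) is optimal. Letting $m\to\infty$ shows that no bound independent of the dimension exists if even one Betti number is left unrestricted.

**Example 3.2.** Let $X$ be the space of traceless Hermitian $m\times m$ matrices, $m\ge2$, with the trace inner product, and let

$$S=\{uu^*-I/m:\ u\in\mathbb C^m,\ |u|=1\}.$$

Then $T(y)$ is the projective space of the top eigenspace of $y$, so it is some $\mathbb{CP}^j$ with $j<m$. The matrix $I/m$ has rank $m$, so exactly $m$ operators are needed.

Hence Theorem 2.2 is optimal for every $r$, even for simply connected values. All Betti numbers here are at most $1$. So the bound in Theorem 2.1 must also depend on the range of degrees in which cohomology occurs.

With real symmetric matrices the values are the spaces $\mathbb{RP}^j$, $j<m$, and again $m$ operators are needed. Their total rational Betti number is at most $2$, so the parity assumption in 5°′ cannot be dropped.

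Finally, take the real case with $m=3$ and $p=3$. The values are connected, $\dim H^1\le1$, and the higher cohomology vanishes. Theorem 2.1 gives $r=3$, which is exact. In particular, $q_i$ cannot in general be replaced by $1+\max_y\dim H^i(T(y);\mathbb F_p)$.

**Example 3.3.** For $m\geq2$, let $X_m,K_m,T_m$ be the data of Example 3.1 with $k=0$. In the Hilbert sum of the $X_m$, put

$$K=\prod_m2^{-m}K_m,\qquad T(y)=\prod_m2^{-m}T_m(y_m).$$

The set $K$ and the graph of $T$ are compact, and 1°–4° hold. As before, only $0$ can solve the EGVVLIP. Given $r$ elements of $T(0)$, choose $m>r$. The convex hull of their $m$-th components misses $0$, so they all fail at a common test point in $2^{-m}K_m$. Thus 1°–4° alone do not give an $r$-solution for any finite $r$.

## Résumé substantiel en français

Soit $T$ une application semi-continue supérieurement, à valeurs compactes non vides, sur un convexe compact d'un espace vectoriel topologique séparé. On suppose les conditions 1°–4° satisfaites.

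Supposons que chaque valeur ait au plus $N$ composantes et que son $i$-ième nombre de Betti modulo $p$ soit strictement inférieur à $q_i$ pour $i\geq1$. Les $q_i$ sont des puissances de $p$, presque toutes égales à $1$. Le théorème 2.1 fournit alors une solution de (1) avec $r=N\prod_iq_i$, à poids égaux lorsque $N=1$.

Si la cohomologie rationnelle des valeurs est concentrée en degrés pairs et de dimension totale au plus $r$, le théorème 2.2 montre que $r$ opérateurs suffisent. Cette dernière borne est optimale. Le théorème 2.3 remplace la compacité du domaine par une condition de coercivité.
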